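\documentclass[11pt]{article}
\usepackage{amssymb,latexsym,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\X}{\boldsymbol{\chi}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\head}[1]{\par\vspace{3mm}\noindent #1}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\Large\bf Statistical classification for partially observed functional data:\\[1mm] the cost of many missing patterns}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article studies how the number $M$ of missing patterns affects nonparametric classification when the training curves and the new curve are all fragments. We assume that the curves are bounded and lie in an unknown set of covering dimension $m$, and that for each pattern the class probability is $\beta$-H\"older, $\beta\le1$, in the $L^q$ norm of the fragment. The data may be missing at random, or through a smooth single-index informative mechanism with a known link. No complete curve need be observed, and the shapes and overlaps of the patterns are unrestricted. For $q=2$ and $m\ge2$ we show that, in the minimax sense and up to logarithmic factors, $M$ patterns divide the sample size by $\sqrt M$, whereas treating the patterns separately divides it by $M$. This loss saturates: for arbitrary, even uncountable, families of patterns, the minimax rate is that of complete curves of dimension $m+\beta$. For $1\le q\le m$ and $m\geq2$ the factor is $M^{1-1/q}$ and the limiting dimension is $m+\beta(q-1)$. One classifier, based on filtering and data splitting, attains all these rates adaptively and is strongly consistent for every distribution. It requires an exhaustive search.
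\end{abstract}

\section{Introduction}
In two-group functional classification one predicts a label $Y\in\{0,1\}$ from a random curve $\X$ on an interval $\I$. Often the curve is seen only on a random subset $\delta$ of $\I$, called its pattern. The classifier must then be learned from $n$ labeled fragments and applied to a new fragment. The best classifier predicts $1$ when the conditional probability of $Y=1$, given $\delta$ and the restriction $\X|_\delta$, exceeds $1/2$; see Devroye et al.\ (1996; Ch.~2) and Mojirsheibani and Shaw (2018). Each pattern thus has its own optimal rule.

Delaigle and Hall (2013) and Kraus and Stefanucci (2019) construct quadratic and linear classifiers from fragments. Mojirsheibani, Nguyen and Shaw (2018), henceforth MNS, give a nonparametric solution that allows informative missingness. They take $M<\infty$ possible patterns, as in Bugni (2012), filter each fragment to a finite vector, fit one kernel rule per pattern, and prove strong consistency. With equally likely patterns, each of these rules sees about $n/M$ curves. The effect is visible in their simulations. There every fragment determines its curve, so missingness completely at random leaves the optimal error unchanged. Yet for $n=200$ and $80\%$ incomplete curves, the reported error is $0.180$ with three patterns and $0.206$ with five, against $0.161$ without missing data. In one of their applications, they restrict the sample in order to keep $M$ small. This raises two questions. How much of the loss is unavoidable? And is any rate of convergence possible when no pattern occurs twice?

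Related results on rates are of roughly two types. In those of type (a), the dimension is fixed or the bound depends on how often patterns recur. Ayme et al.\ (2022) obtain minimax bounds for linear models that can grow with the number of patterns. Sell et al.\ (2024) find minimax classification rates in $\mathbb R^d$ in terms of the numbers of available cases. Ma et al.\ (2025) assume that the patterns fall into groups with similar regression functions. Ch\'erief-Abdellatif and N\"af (2026) estimate a density at nearly the complete-data rate under missingness at random and a positivity condition. In those of type (b), the patterns are unrestricted in number but the structure is linear. The closest is Hazan et al.\ (2015), who compete with linear predictors when the data lie in a subspace and the observed coordinates determine the others. To our knowledge, the minimax dependence on $M$ has not been found for nonparametric classification of curves.

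In this paper we find it, up to logarithmic factors, for curves in an unknown set of finite covering dimension $m$. Some such restriction is needed for polynomial rates even with complete curves; see Meister (2016) and Lin and Yao (2021). We assume H\"older smoothness within each pattern, but no smoothness across patterns, and we allow fragments to lose information. The mechanism is missingness at random, possibly multiplied by a smooth informative factor. For example, for Lipschitz class probabilities in $L^2$, with $m\ge2$ and no margin condition, the minimax excess error is
\[
\min\Big\{\big(\sqrt M/n\big)^{1/(m+2)},\ n^{-1/(m+3)}\Big\}
\]
up to logarithms, uniformly in $2\le M\le\infty$. Thus arbitrarily many patterns cost one dimension. If smoothness is measured in $L^1$, they cost at most a logarithmic factor.

Section \ref{back} gives the assumptions. The classifier and the main results are in Section \ref{main}, and Section \ref{examples} contains examples. Section \ref{proofs} contains the proofs.

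\section{Curves with many missing patterns and the setup}
\subsection{Background}\label{back}
Let $\I=[0,1]$. A curve is an element $x$ of $L^2(\I)$ with $0\le x\le1$. A real-valued curve can be put in this form, without losing information, by a fixed increasing transformation of its values. A pattern is a measurable set $s\subset\I$, identified with its indicator in $L^2(\I)$. To give point values a meaning, put $x(t)=\limsup_k k\int_t^{t+1/k}x$, and write $t\in s$ when $k\,|s\cap[t,t+1/k]|\to1$. These conventions change $x$ and $s$ only on null sets, and $x(t)$ is determined by $x|_s$ whenever $t\in s$. For $1\le q<\infty$ let
\[
\|f\|_s=\Big(\int_s|f(t)|^q\,dt\Big)^{1/q}.
\]

Let $(\X,\delta,Y)$ be a random curve, pattern and label, and let $P$ be the law of $(\X,Y)$. The observed fragment is $\X^{(\delta)}=(\delta,\X|_\delta)$, and the data $\mathbb D_n$ are $n$ independent copies of $(\X^{(\delta)},Y)$. Put $\eta^*=\PP\{Y=1\mid\X^{(\delta)}\}$. The optimal classifier is $\Gamma^{\rm B}=I\{\eta^*>1/2\}$, and the excess error of a classifier $\Gamma$ is
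\[
\Ex(\Gamma)=\PP\{\Gamma(\X^{(\delta)})\ne Y\}-\PP\{\Gamma^{\rm B}\ne Y\}=\EE\big[\,|2\eta^*-1|\,I\{\Gamma\ne\Gamma^{\rm B}\}\big].
\]
If $\Gamma$ is random, it is held fixed in this formula. The rates require four assumptions, with constants $m,q,A,L,C_0\ge1$, $B,\alpha\ge0$ and $0<\beta\le1$.

\head{\it Assumption (C).} The curve $\X$ lies in a set $\C$ that is compact for $\|\cdot\|_\infty$. For $0<\rho\le1$, the set $\C$ can be covered by at most $A\rho^{-m}$ sets of $\|\cdot\|_\infty$-diameter at most $\rho$.

\head{\it Assumption (M).} There are a $\sigma$-finite measure $\nu$ on a Borel family $\mathcal S$ of patterns, and a measurable function $a\ge0$, such that
\[
\PP\{\delta\in ds\mid\X=x,Y=y\}=a(s,x|_s)\,b(s,x,y)\,\nu(ds),
\]
where
\begin{equation}\label{b}
b(s,x,y)=b_0(x,y)\exp\Psi\Big(\theta_0(x,y)+\theta_1(x,y)I\{s=\I\}+\int_s\theta_2(x,y)(t)\,dt\Big).
\end{equation}
Here $b_0$ is measurable with $|\log b_0|\le B$, and the link $\Psi$ is a known $1$-Lipschitz function with $\Psi(0)=0$. The maps $\theta_0,\theta_1$ (real-valued) and $\theta_2$ (with values in $L^\infty$) are bounded by $B$, and change by at most $B\|x-x'\|_\infty^\beta$ when $x\in\C$ is replaced by $x'\in\C$.

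\vspace{3mm}
No smoothness or positivity is imposed on $a$. If $B=0$ then $b\equiv1$, and (M) is missingness at random. For $s\in\mathcal S$, let $\eta(s,x)\in[0,1]$ be the conditional probability of $y=1$ given $x|_s$ under the measure $b(s,\cdot,\cdot)\,dP$. That is, $\eta(s,x)$ depends on $x$ only through $x|_s$, and
\begin{equation}\label{eta}
\int\big(y-\eta(s,x)\big)f(x|_s)\,b(s,x,y)\,P(dx,dy)=0\quad\mbox{for all bounded measurable $f$.}
\end{equation}
When $B=0$ this is simply $\PP\{Y=1\mid\X|_s=x|_s\}$.

\head{\it Assumption (H).} The function $\eta$ has a jointly measurable version such that
\[
|\eta(s,x)-\eta(s,x')|\le L\|x-x'\|_s^\beta\qquad\mbox{for all $s\in\mathcal S$ and $x,x'\in\C$.}
\]

\head{\it Assumption (T).} $\PP\{|\eta^*-1/2|\le u\}\le C_0u^\alpha$ for all $u>0$.

\vspace{3mm}
This is the usual margin condition, and it is void when $\alpha=0$. Since $a$ depends only on the fragment, (M), (\ref{eta}) and Fubini's theorem give
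\begin{equation}\label{id}
\eta^*=\eta(\delta,\X)\quad\mbox{almost surely.}
\end{equation}
Let $\mathcal P_M$ be the class of all laws of $(\X,\delta,Y)$ that satisfy the four assumptions with $|\mathcal S|\le M$. For $M=\infty$, the family $\mathcal S$ is unrestricted and may be uncountable. The sets $\C$ and $\mathcal S$ vary over the class and are unknown.

\subsection{Filtering and the proposed classifier}\label{main}
Let $t_1,t_2,\dots$ be independent uniform points of $\I$, independent of everything else. We filter a fragment by recording, for $i\le n$, whether $t_i\in\delta$ and, if so, the value $\X(t_i)$. Unlike a Fourier score, such a value does not change when other parts of the curve go missing. This allows one set of fitted objects to serve all patterns.

Let $n\ge3$, $n'=\lfloor n/3\rfloor$ and $\ell=\lceil\log_2n\rceil$, and define the grid $\mathbb G=\{k2^{-10\ell}:k\in\mathbb Z,\ |k|\le2^{20\ell}\}$. Split the data into three parts, of sizes $n'$, $n'$ and $n-2n'$. Only the patterns $\delta_1,\dots,\delta_{n'}$ of the first part are used. A {\it tube} $p$ has the following entries:
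\begin{itemize}\itemsep0pt
\item intervals $T_1,\dots,T_n$, each either empty or closed with endpoints in $\mathbb G$;
\item coefficients $\tau=(\tau_{-1},\tau_0,\dots,\tau_n)$ and a signed weight $w$, all in $\mathbb G$;
\item a tag $k\in\{0,\dots,n'\}$.
\end{itemize}
Put $v_s(\tau)=\tau_{-1}+\tau_0I\{s=\I\}+\sum_{1\le i\le n:\,t_i\in s}\tau_i$. The vote of $p$ on the fragment $(s,x|_s)$ is
\begin{equation}\label{vote}
V_p(s,x)=w\,e^{\Psi(v_s(\tau))}\,I\{k=0\mbox{ or }s=\delta_k\}\prod_{i\le n:\,t_i\in s}I\{x(t_i)\in T_i\}.
\end{equation}
The product is a moving-window kernel on the observed coordinates. When it equals $1$, we say that the fragment {\it passes through} the tube.

A finite nonempty list of tubes $p_1,p_2,\dots$ defines the kernel-type rule $I\{\sum_jV_{p_j}>0\}$. Its {\it cost} is
\[
\sum_{j\ge1}\big(1+\mbox{the number of entries in which $p_j$ differs from $p_{j-1}$}\big),
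\]
where $p_0$ has all $T_i=[0,1]$ and all other entries $0$. Let $\mathcal G_K$ be the set of majority votes of an odd number of such rules with total cost at most $K$. A member of $\mathcal G_K$ is described by at most $2K$ instructions, each of which changes one entry, ends a tube or ends a list. Hence, for a universal constant $C$,
\begin{equation}\label{card}
\log|\mathcal G_K|\le CK\ell.
\end{equation}
Let $\Gamma_K$ minimize the number of errors over $\mathcal G_K$ on the second part of the data. The proposed classifier $\widehat\Gamma_n$ is the one among $\Gamma_1,\dots,\Gamma_n$ with the fewest errors on the third part. Ties are broken in a fixed order. This last step follows Biau et al.\ (2005) and MNS. The construction uses the link $\Psi$, but none of $M,m,q,\beta,\alpha,A,B,L,C_0$.

The first result needs none of the four assumptions.

\begin{thm}\label{T1}
For every distribution of $(\X,\delta,Y)$, we have $\Ex(\widehat\Gamma_n)\to0$ almost surely as $n\to\infty$.
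\end{thm}

To state the main results, put
\[
\kappa(u)=\frac{\beta(1+\alpha)}{(2+\alpha)\beta+u},\qquad m^*=\max\{m+\beta(q-1),\ q+\beta(m-1)\}.
\]
For complete data of dimension $m$, with no lower bound on the density, the minimax rate is $n^{-\kappa(m)}$; see Audibert and Tsybakov (2007; Sec.~4) and Kpotufe and Martinet (2021). Note that $m^*=m+\beta(q-1)$ when $m\ge q$. Define
\[
r_n(\infty)=n^{-\kappa(m^*)},\qquad r_n(M)=\min\Big\{\big(M^{1-1/q}/n\big)^{\kappa(m)},\ n^{-\kappa(m^*)}\Big\}\quad(M<\infty).
\]

\begin{thm}\label{T2}
Suppose that $B=0$ or $\max(m,q)\ge2$. If $M=\infty$, or if $M<\infty$ and $m\ge q$, then
\[
\sup_{\mathcal P_M}\ \EE\,\Ex(\widehat\Gamma_n)\ \le\ C\,r_n(M)\,(\log n)^{4\alpha+q+4},
\]
where $C$ depends on neither $n$ nor $M$.
\end{thm}

\begin{thm}\label{T3}
Suppose that $L\ge8$, $C_0\ge2^\alpha$, and $A$ exceeds a constant depending only on $m$. If $M=\infty$, or if $2\le M<\infty$ and $m\ge q$, then every classifier $\widetilde\Gamma_n$ based on $\mathbb D_n$, randomized or not, satisfies
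\[
\sup_{\mathcal P_M}\ \EE\,\Ex(\widetilde\Gamma_n)\ \ge\ c\,r_n(M),
\]
where $c>0$ depends on neither $n$ nor $M$. The bound already holds for data missing at random and, if $\alpha=0$, for data missing completely at random.
\end{thm}

\begin{rem}{\rm
For complete curves the exponent $\kappa(m)$ does not involve $q$, but for fragments $q$ matters. If $q=1$, then $r_n(M)=n^{-\kappa(m)}$ for every $M$. If $q=2\le m$, the sample size is divided by $\sqrt M$ until the rate reaches $n^{-\kappa(m+\beta)}$, and further patterns cost nothing. As $q\to\infty$, the exponent $\kappa(m^*)$ tends to $0$. We do not determine the exact power of $\log n$, nor the dependence on a finite $M$ when $m<q$.}
\end{rem}

\begin{rem}\label{R2}{\rm
The proof of Theorem \ref{T2} uses (M) only through (\ref{b}), (\ref{eta}), (\ref{id}) and $\PP\{\delta\in\mathcal S\}=1$. It therefore covers any mechanism, dominated or not, for which these hold. Some restriction on the mechanism is necessary. Otherwise $Y$ could be an arbitrary function of $\delta$ while $\C$ is a single curve, and no uniform rate would exist for $M=\infty$.}
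\end{rem}

\subsection{Examples}\label{examples}
\noindent{\it Example (A): Fragments that determine the curve.}
Assume (C) and (T), and suppose that $\|x-x'\|_\infty\le C\int_s|x-x'|$ for all $x,x'\in\C$ and $s\in\mathcal S$. By the Remez inequality this holds, for instance, for polynomials of bounded degree and all patterns of measure at least $1/2$. Suppose also that $\PP\{Y=1\mid\X=x\}$ is $\beta$-H\"older for $\|\cdot\|_\infty$, and that $\delta$ and $Y$ are independent given $\X$. Then (\ref{eta}), (\ref{id}) and (H) hold with $B=0$, $q=1$ and $\eta(s,x)=\PP\{Y=1\mid\X=x\}$. By Remark \ref{R2}, $\widehat\Gamma_n$ attains the complete-curve rate up to logarithms. It does so without knowing $\C$, and however the pattern depends on the curve.

\head{\it Example (B): Informative mechanisms.}
Take any missing-at-random mechanism $a(s,x|_s)\nu(ds)$, multiply it by $\exp\int_s\theta_2(x,y)$ with $\theta_2$ as in (M), and renormalize. This gives (M) with $\Psi(u)=u$, the normalizing factor being $b_0$.

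The logistic mechanism simulated by MNS is also covered when its coefficients are common to all patterns. There an incomplete pattern $s$ is drawn from a law $\nu_0$ and is kept with probability $1/(1+e^{u_s})$, where
\[
u_s=c_1(1-y)+c_2\int_sx(t)\,dt+c_3\int_{\I\setminus s}t\,x(t)\,dt.
\]
Otherwise the whole curve is seen. Take $\Psi(u)=\log\{2/(1+e^u)\}$, $\theta_0=c_1(1-y)+c_3\int_\I t\,x(t)\,dt$ and $\theta_2(t)=(c_2-c_3t)x(t)$. By the concavity of $p(1-p)$, the logit of the probability of a complete curve is a $1$-Lipschitz function of $(u_s)_s$ in the supremum norm. So a bounded Lipschitz $\theta_1$ accounts for $s=\I$. The constant $B$ does not depend on $\nu_0$.

\head{\it Example (C): A computational obstacle.}
The search defining $\widehat\Gamma_n$ is not practical, and the following reduction indicates why it is hard to avoid. Consider a decision tree with $S$ leaves on $\{0,1\}^N$ and a random input $u$. Divide $\I$ into $2N$ equal cells labeled $(j,0)$ and $(j,1)$, and let $\delta$ be the union of the cells $(j,u_j)$. Attach to each leaf the curve that equals $1/S$ on the cell $(j,1-e)$ whenever the path to that leaf requires $u_j=e$, and equals $0$ elsewhere. Let $\X$ be the curve of the leaf reached by $u$. Let $Y$ equal the value of the tree with probability $1/2+1/(4SN)$.

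The leaf reached is the only one whose curve vanishes on $\delta$, so (M) holds with $B=0$. Distinct fragments with the same pattern are at least $1/(2SN)$ apart, so (H) holds with $L=1$. Also, (C) holds with $A=1$ and (T) with $\alpha=0$. The data can be simulated from labeled examples of the tree, and $2SN\,\Ex(\Gamma)$ is the probability that $\Gamma$ disagrees with the tree. Hence a classifier with any polynomial rate over $\mathcal P_\infty$ (for $\alpha=0$), running in time polynomial in $n$ and the number of cells, would learn decision trees in polynomial time under every input distribution. We know of no such algorithm; that of Ehrenfeucht and Haussler (1989) is quasi-polynomial.

\section{Proofs}\label{proofs}
PROOF OF THEOREM \ref{T1}\\
Condition on the sequence $(t_i)$. Let $Z_d$ be the vector whose $i$th coordinate, $i\le d$, is $*$ if $t_i\notin\delta$ and $\lceil2^d\X(t_i)\rceil$ otherwise. In (\ref{vote}), the choice $T_i=\emptyset$ gives the indicator that this coordinate is $*$, and $T_i=[0,j2^{-d}]$ gives the indicator that it lies in $\{*,0,\dots,j\}$. Every $\{0,1\}$-valued function of $Z_d$ is an integer combination of products of these indicators. So there is a $K_d$ such that, for large $n$, all classifiers based on $Z_d$ belong to $\mathcal G_{K_d}$.

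By (\ref{card}), both $\mathcal G_{K_d}$ and $\{\Gamma_1,\dots,\Gamma_n\}$ have size polynomial in $n$. Each is independent of the part of the data on which it is searched. Hoeffding's inequality and the Borel--Cantelli lemma show that, almost surely, the limit superior of the error of $\widehat\Gamma_n$ is at most the optimal error based on $Z_d$. By martingale convergence, the latter tends to the optimal error based on $(Z_1,Z_2,\dots)$ as $d\to\infty$.

By the strong law and Fubini's theorem, for almost every $(t_i)$ the sequence $(Z_d)$ almost surely determines $|\delta\cap[0,u]|$ and $\int_{\delta\cap[0,u]}\X$ for all rational $u$, as limits of averages. These numbers generate the $\sigma$-field of $\X^{(\delta)}$, and the theorem follows. \hfill$\Box$

\vspace{4mm}
Theorem \ref{T2} rests on three lemmas. From now on, $C$ and $c$ are positive constants depending only on $m,q,\beta,\alpha,A,B,L,C_0$, and ``large $n$'' refers to a threshold depending only on these. Put $\gamma=(1+\alpha)/(2+\alpha)$. The first lemma is standard; see Boucheron et al.\ (2005; Sec.~5).

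\begin{lem}\label{L1}
Assume (T). If $\widehat\Gamma$ minimizes the number of errors over a fixed finite class $\mathcal G$ on $k$ independent observations, then
\[
\EE\,\Ex(\widehat\Gamma)\le3\min_{\Gamma\in\mathcal G}\Ex(\Gamma)+C\big\{(1+\log|\mathcal G|)/k\big\}^\gamma.
\]
\end{lem}
PROOF OF LEMMA \ref{L1}\\
For every $u>0$ we have $\PP\{\Gamma\ne\Gamma^{\rm B}\}\le C_0u^\alpha+\Ex(\Gamma)/(2u)$. So the difference of the losses of $\Gamma$ and $\Gamma^{\rm B}$ has variance at most $C\Ex(\Gamma)^{\alpha/(1+\alpha)}$. Let $\Ex_k(\Gamma)$ be its sample mean, and put $\lambda=(v+\log|\mathcal G|)/k$ for $v>0$. If $\lambda\le1$, then Bernstein's and Young's inequalities give, with probability at least $1-2e^{-v}$,
\[
|\Ex_k(\Gamma)-\Ex(\Gamma)|\le C\big\{\lambda\,\Ex(\Gamma)^{\alpha/(1+\alpha)}\big\}^{1/2}+C\lambda\le\Ex(\Gamma)/2+C\lambda^\gamma\quad\mbox{for all }\Gamma\in\mathcal G.
\]
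On this event $\Ex(\widehat\Gamma)\le3\min\Ex(\Gamma)+C\lambda^\gamma$. The last inequality is trivial if $\lambda>1$. Integrating over $v$ completes the proof. \hfill$\Box$

\vspace{3mm}
The next lemma compares the $L^q$ norm with a weighted maximum of the filtered values. It is a variant of the max-stable embedding of Andoni (2017).

\begin{lem}\label{L2}
Let $s$ be a pattern, $f$ a measurable function with $|f|\le1$, $u>0$, and $d\ge u^{-q}$. Then
\[
\PP\big\{|f(t_i)|\le u\,i^{1/q}\mbox{ for all $i\le d$ with $t_i\in s$}\big\}\le\exp\big(1-\|f\|_s^q/u^q\big).
\]
\end{lem}
PROOF OF LEMMA \ref{L2}\\
Put $F(t)=I\{t\in s\}|f(t)|^q/u^q$. The probability is at most $\exp(-\sum_{i\le d}\PP\{F(t_1)>i\})$. Since $F\le d$, we have $\sum_{i\le d}I\{F>i\}\ge F-1$. \hfill$\Box$

\vspace{3mm}
The third lemma is the main step. It says that the optimal rules of all the patterns together have a short approximate description. We average the label over a random box around the fragment, and compute this average from a few moments of each small piece of $\C$, the same moments for all patterns. The moments are selected by a hyperbolic-cross truncation, as in numerical integration (Smolyak, 1963; Kuo et al., 2010). The random radii of the box are adapted from graph decompositions (Linial and Saks, 1993; Miller et al., 2013).

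\begin{lem}\label{L3}
Consider a law in $\mathcal P_M$, and let $n$ be large. Let $J\ge0$ be an integer with $\eps:=2^{-J}\ge\frac12n^{-1/(2\beta+\max(m,q))}$, and put $h=\eps^\beta$. Suppose that either
\[
{\rm(a)}\ \ H=1/h,\qquad\mbox{or}\qquad{\rm(b)}\ \ H=M^{1/q}\le1/h.
\]
Then there are a random integer $K^\circ\ge1$ and a random $\Gamma^\circ\in\mathcal G_{K^\circ}$, depending only on $(t_i)$, the first part of the data and independent auxiliary variables, such that
\begin{align}
\EE K^\circ&\le C\ell^{q+1}\big(\eps^{-m}H^{q-1}+\eps^{-q}H^{m-1}+I\{B>0\}\,\eps^{-2\beta}\big),\label{cost}\\
\EE\,\Ex(\Gamma^\circ)&\le C\big\{(h\ell^4)^{1+\alpha}+M'/n\big\}.\label{approx}
\end{align}
Here $M'=1$ in case {\rm(a)} and $M'=M$ in case {\rm(b)}.
\end{lem}
PROOF OF LEMMA \ref{L3}\\
We may assume $h\ell^4\le1$, since otherwise a list of cost $1$ suffices. We construct one random list, and take for $\Gamma^\circ$ the majority vote of $4\ell+1$ copies of it with independent auxiliary variables.

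\head{\it Step 1: A tree of curves.}
For $j=0,\dots,J$ choose at most $A2^{jm}$ curves of $\C$, the nodes of level $j$, such that every curve of $\C$ is within $2^{-j}$ of one of them in $\|\cdot\|_\infty$. Use a single root at level $0$. Give each node of level $j\ge1$ a parent of level $j-1$ within distance $2^{1-j}$. Write $z_j$ for the ancestor of $z$ at level $j$, and call the nodes of level $J$ leaves.

Partition $\C$ into Borel sets $\C_z$ indexed by the leaves, with $\C_z$ within $\eps$ of $z$, and put $\pi_z=\PP\{\X\in\C_z\}$. Every curve in $\C_z\cup\{z\}$ is within $2^{1-j}$ of $z_j$. Put
\[
d=\lceil\eps^{-q}\rceil,\qquad d_j=\lceil(2^j\eps)^{-2\beta}\rceil .
\]
For large $n$, each of $d$, $d_j$, $H^q$ and the number of nodes is at most $n$, and $J\le\ell+1$.

For a node $z$ of level $j$ and $y\in\{0,1\}$, let $\dot\theta(z,y)=\theta_2(z,y)-\theta_2(z_{j-1},y)$, omitting the second term at the root. Then $\|\dot\theta(z,y)\|_\infty\le2B2^{-j\beta}$. Let $\tau(z,y)$ be obtained by rounding to $\mathbb G$ the numbers
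\[
\tau_{-1}=\theta_0(z,y),\qquad\tau_0=\theta_1(z,y),\qquad\tau_i=\sum_{k=0}^j\frac{I\{i\le d_k\}}{d_k}\,\dot\theta(z_k,y)(t_i)\quad(1\le i\le n).
\]
This vector differs from that of the parent in at most $d_j+2$ entries. It is zero if $B=0$.

\head{\it Step 2: Random rounding.}
For $i\le d$ put $g_i=\lceil(2i\ell)^{1/q}\rceil$ and $\Delta_i=4\eps g_i$. Then
\begin{equation}\label{g}
2\le g_i\le4\ell\,i^{1/q}\le8\ell/\eps,\qquad\sum_{i\le d}g_i^{-q}\le1.
\end{equation}
Let $U_i$ be independent and uniform on $[0,1]$, and put $[u]_i=\Delta_i\lfloor u/\Delta_i+U_i\rfloor$. Then $|[u]_i-u|\le\Delta_i$ and $\PP\{[u]_i\ne[u']_i\}\le|u-u'|/\Delta_i$. Let $j(i)$ be the least $j\in\{0,\dots,J\}$ with $2^{-j}\le\eps\max(1,g_i/H)$. For a node $z$ of level $j$ define $e(z)\in\mathbb R^d$ by
\[
e_i(z)=\big[\,z_{\min(j,j(i))}(t_i)-2^{1-j(i)}\,\big]_i .
\]
For $E\subset\{1,\dots,d\}$, let $e^E(z)$ be obtained from $e(z)$ by adding $\Delta_i$ to each coordinate $i\in E$.

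Let $z$ be a leaf. The values $x'(t_i)$, $x'\in\C_z\cup\{z\}$, lie in the interval with center $z_{j(i)}(t_i)$ and length $2^{2-j(i)}\le\Delta_i\max(1/g_i,1/H)\le\Delta_i$. Its left end rounds to $e_i(z)$. Let $\Cut(z)$ be the set of $i$ for which its right end rounds to a different value. Given $(t_i)$, the events $\{i\in\Cut(z)\}$ are independent, with probabilities at most $\max(1/g_i,1/H)$. For each $x'\in\C_z$,
\begin{equation}\label{code}
\big([x'(t_i)]_i\big)_{i\le d}=e^{E(x')}(z)\quad\mbox{for a set }E(x')\subset\Cut(z).
\end{equation}
Since $[z(t_i)]_i$ is either $e_i(z)$ or $e_i(z)+\Delta_i$, we also have
\begin{equation}\label{two}
|e_i^E(z)-z(t_i)|\le2\Delta_i\quad\mbox{for all $E$ and $i$.}
\end{equation}

Put $g_E=\prod_{i\in E}g_i$, and call $E$ {\it light} if $g_E\le H$. Subsets of light sets are light, and a light set has at most $\ell$ elements. By (\ref{g}), $\sum_Eg_E^{-q}=\prod_i(1+g_i^{-q})\le3$. So there are at most $3H^q\le3n$ light sets, and
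\begin{equation}\label{light}
\EE\,\#\{\mbox{light }E\subset\Cut(z)\}\le\sum_{E\ \rm light}g_E^{-1}\le H^{q-1}\sum_Eg_E^{-q}\le3H^{q-1}.
\end{equation}
On the other hand,
\begin{equation}\label{heavy}
\PP\{E\subset\Cut(z)\mid(t_i)\}\le1/H\quad\mbox{if $E$ is not light.}
\end{equation}
Indeed, if some $i\in E$ has $g_i>H$, that coordinate alone gives the bound. Otherwise the probability is at most $1/g_E$.

\head{\it Step 3: The list.}
Let $\xi$ be uniform on $\{1,\dots,100\ell\}$, and let $\PP\{\zeta_i=k\}=2^{-k-1}$ for $k\ge0$. Take all of $\xi$, $\zeta_i$, $U_i$ independent; these are the auxiliary variables. Put
\[
R_i=20\ell\xi-1-5\zeta_i,\qquad\Lambda=2000\ell^2+1.
\]
The {\it box} around $u\in\mathbb R^d$ has $T_i=\{v:|v-u_i|\le R_i\Delta_i\}$ for $i\le d$, and $T_i=[0,1]$ for $i>d$. For each leaf $z$, label $y$ and light set $E\subset\Cut(z)$, include the tube with the box around $e^E(z)$, coefficients $\tau(z,y)$, tag $0$, and the following weight rounded to $\mathbb G$:
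\begin{equation}\label{w}
w_{z,y,E}=(2y-1)\int_{\C_z\times\{y\}}\ \sum_{E'\ {\rm light}:\ E\subset E'\subset E(x')}(-1)^{|E'\setminus E|}\ b_0(x',y)\,dP .
\end{equation}
We call these tubes {\it shared}. There are at most $6n^2$ of them, and $|w_{z,y,E}|\le Cn$. The endpoints of their nonempty intervals are multiples of $\eps$ bounded by $C\ell^3$, so they lie in $\mathbb G$.

For a pattern $s$ define the pseudometric
\[
D_s(x,x')=\max_{i\le d:\ t_i\in s}|x(t_i)-x'(t_i)|/\Delta_i,
\]
with $\max\emptyset=0$. In case (b) we add some {\it private} tubes. Call $x\in\C$ {\it crowded} for $s$ if more than $H/50$ leaves $z$ have $D_s(x,z)\le\Lambda$. For each distinct $s$ among $\delta_1,\dots,\delta_{n'}$, choose a maximal family of crowded curves at mutual $D_s$-distances greater than $2\Lambda$. No leaf is within $\Lambda$ of two of them, so the family has at most $50A\eps^{-m}/H$ members.

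For each member, lying in $\C_z$ say, add a tube with intervals $e_i(z)\pm(2\Lambda+3)\Delta_i$ for $i\le d$ and $[0,1]$ for $i>d$. Give it $\tau=0$, a tag pointing to $s$, and the weight $n^4$ if $\eta(s,z)>1/2$ or $-n^4$ otherwise. By maximality and (\ref{two}), every curve that is crowded for $s$ passes through a private tube of $s$. If $(s,x|_s)$ passes through the private tube built on $z$, then $D_s(x,z)\le2\Lambda+5\le3\Lambda$.

\head{\it Step 4: The cost.}
For each $y$, walk around the tree, crossing every edge twice. At the node $z$ hold the box around $e(z)$ and the coefficients $\tau(z,y)$, and at each leaf list its shared tubes. List the private tubes in one more walk, using their own radii. By the triangle inequality, it suffices to count the entries changed along these walks and at the leaves.

Consider an edge into level $j\ge1$, and put $r=2^{-j}$. The coordinate $e_i$ can change only if $j(i)\ge j$, which forces $g_i<2rH/\eps$. It then changes with probability at most $2r/\Delta_i$. By (\ref{g}), all such $i$ have $g_i\le G:=8\ell\min(rH,1)/\eps$, and $\sum_{i:\,g_i\le G}g_i^{-1}\le G^{q-1}$. So the expected number of intervals changed on all edges into level $j$ is at most
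\[
Cr^{-m}\,(r/\eps)\,G^{q-1}\le C\ell^{q-1}\eps^{-q}\,r^{1-m}\min(rH,1)^{q-1}.
\]
The right side is a power of $r$ on $[\eps,1/H]$ and is nonincreasing on $[1/H,1]$. It is therefore largest at $r=\eps$ or at $r=1/H$, and is at most $C\ell^{q-1}(\eps^{-m}H^{q-1}+\eps^{-q}H^{m-1})$.

Starting a walk changes at most $d\le2\eps^{-q}$ intervals. If $B>0$, the coefficients contribute at most $C\sum_j2^{jm}(d_j+2)\le C\ell(\eps^{-m}+\eps^{-2\beta})$. By (\ref{light}), listing the shared tubes at the leaves has expected cost at most $C\ell\eps^{-m}H^{q-1}$. Listing the private tubes costs at most $CM\eps^{-m}/H=C\eps^{-m}H^{q-1}$. Summing over the levels and the $4\ell+1$ copies gives (\ref{cost}).

\head{\it Step 5: Good fragments.}
Call $(s,x)\in\mathcal S\times\C$ {\it good} if the following hold. They do not involve the auxiliary variables.
\begin{itemize}\itemsep0pt
\item[(i)] The leaf $z$ with $x\in\C_z$ has $\pi_z\ge n^{-2}$.
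\item[(ii)] Every leaf with $D_s(x,z)\le3\Lambda$ has $\|x-z\|_s\le48\Lambda\ell(1+2\ell)\eps$.
\item[(iii)] For every node $z$, of level $j$ say, and each $y$,
\[
\Big|\frac1{d_j}\sum_{i\le d_j}I\{t_i\in s\}\,\dot\theta(z,y)(t_i)-\int_s\dot\theta(z,y)\Big|\le2Bh\sqrt{6\ell}.
\]
\item[(iv)] In case (b), $s$ is one of $\delta_1,\dots,\delta_{n'}$.
\end{itemize}
The new observation $(\delta,\X)$ violates (i) with probability at most $1/n$. It violates (iv) with probability at most $M\max_pp(1-p)^{n'}\le M/n'$. For fixed $(s,x)$, apply Lemma \ref{L2} with $u=48\Lambda\ell\eps$, noting that $3\Lambda\Delta_i\le u\,i^{1/q}$. It shows that each leaf violates (ii) with probability at most $e^{-2\ell}\le n^{-2}$. By Hoeffding's inequality, each inequality in (iii) fails with probability at most $2n^{-3}$. Since $(t_i)$ is independent of $(\delta,\X)$,
\begin{equation}\label{bad}
\PP\{(\delta,\X)\mbox{ is not good}\}\le CM'/n.
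\end{equation}

Now fix $(t_i)$, the first part of the data, and a good pair $(s,x)$. By (ii) and (H),
\begin{equation}\label{bias}
|\eta(s,x')-\eta(s,x)|\le Ch\ell^4\quad\mbox{if $x'\in\C_z\cup\{z\}$ and $D_s(x,z)\le3\Lambda$.}
\end{equation}
Sum (iii) over the ancestors of a leaf $z$, and use the H\"older continuity of the $\theta$'s and the Lipschitz continuity of $\Psi$. This gives
\begin{equation}\label{tilt}
\big|\log b(s,x',y)-\log b_0(x',y)-\Psi(v_s(\tau(z,y)))\big|\le Ch\ell^2\quad\mbox{for }x'\in\C_z.
\end{equation}
In particular, $b$, $b_0$ and $e^{\Psi(v_s(\tau(z,y)))}$ all lie between $c$ and $C$.

\head{\it Step 6: The truncation error.}
Let $\mathcal K(u)$ be the indicator that $(s,x|_s)$ passes through the box around $u$. Write $\mathcal K(u)=\prod_{i\le d}\mathcal K_i(u_i)$, where $\mathcal K_i\equiv1$ if $t_i\notin s$. For a leaf $z$, writing $e_i=e_i(z)$, put
\[
\nabla_E(z)=\sum_{E'\subset E}(-1)^{|E\setminus E'|}\mathcal K(e^{E'}(z))=\prod_{i\in E}\big\{\mathcal K_i(e_i+\Delta_i)-\mathcal K_i(e_i)\big\}\prod_{i\notin E}\mathcal K_i(e_i).
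\]
This number is $0$ or $\pm1$. For $x'\in\C_z$ define
\[
k(x')=\mathcal K(e^{E(x')}(z))=\sum_{E\subset E(x')}\nabla_E(z),\qquad\widetilde k(x')=\sum_{E\subset E(x'),\ E\ \rm light}\nabla_E(z).
\]
Then $|k(x')-\widetilde k(x')|\le X_z$, where $X_z$ is the number of non-light sets $E\subset\Cut(z)$ with $\nabla_E(z)\ne0$. We claim that
\begin{equation}\label{key}
\EE[X_z\mid\xi]\le1/H.
\end{equation}

For $i\le d$ with $t_i\in s$, put $D_i=|x(t_i)-z(t_i)|/\Delta_i$. Call $i$ {\it critical} if $|R_i-D_i|\le2$, and {\it blocking} if $R_i<D_i-2$. By (\ref{two}), $\nabla_E(z)\ne0$ requires that every $i\in E$ be critical and that no other $i$ be blocking. Given $\xi$, these events are independent over $i$ and independent of $\Cut(z)$.

Let $\lambda_i$ and $\lambda_i'$ be the conditional probabilities that $i$ is critical and blocking, respectively, both being $0$ if $t_i\notin s$. The possible values of $R_i$ are $5$ apart. So at most one value $k$ of $\zeta_i$ makes $i$ critical, and then every larger value makes it blocking. Since $\PP\{\zeta_i=k\}=\PP\{\zeta_i>k\}$, we get $\lambda_i\le\lambda_i'$. By (\ref{heavy}),
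\[
\EE[X_z\mid\xi]\le\frac1H\sum_E\ \prod_{i\in E}\lambda_i\prod_{i\notin E}(1-\lambda_i')=\frac1H\prod_{i\le d}(1+\lambda_i-\lambda_i')\le\frac1H .
\]
This proves (\ref{key}). Note also that if $D_s(x,z)>20\ell\xi+1$, then some $i$ is blocking. In that case $X_z=0$ and $k=0$ on $\C_z$.

\head{\it Step 7: The sign of the vote.}
Put $W=\int k(x')\,b(s,x',y)\,dP$. By (\ref{code}), $k(x')$ depends on $x'$ only through $x'|_s$. Hence (\ref{eta}) gives
\[
\int(2y-1)\,k\,b\,dP=\int\big(2\eta(s,x')-1\big)\,k\,b\,dP.
\]
By (\ref{bias}), this is within $Ch\ell^4W$ of $(2\eta(s,x)-1)W$. Let $\phi$ be the total vote of the shared tubes. By (\ref{w}), apart from an error of at most $Cn^{-8}$ from rounding the weights, $\phi$ equals
\[
\sum_{z,y}(2y-1)\,e^{\Psi(v_s(\tau(z,y)))}\int_{\C_z\times\{y\}}\widetilde k\,b_0\,dP.
\]
Replacing $\widetilde k$ by $k$ and then using (\ref{tilt}), we obtain
\begin{equation}\label{phi}
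\big|\phi-(2\eta(s,x)-1)W\big|\le Ch\ell^4W+C\sum_z\pi_zX_z+Cn^{-8}.
\end{equation}

Let $\mu_j$ be the sum of $\pi_z$ over the leaves with $D_s(x,z)\le20\ell j+1$. By (i), $n^{-2}\le\mu_0\le\mu_1\le\dots\le1$. So $\mu_j>2\mu_{j-1}$ for at most $2\ell$ values of $j$, and $\PP\{\mu_\xi>2\mu_{\xi-1}\}\le0.02$. With probability at least $1-1/n$, all $\zeta_i<2\ell$. In that event (\ref{two}) gives $k=1$ on every $\C_z$ counted in $\mu_{\xi-1}$. Thus, with probability at least $0.98-1/n$,
\[
W\ge c\mu_\xi\ge cn^{-2}.
\]

In case (a), (\ref{key}) and Markov's inequality give $\sum_z\pi_zX_z\le50h\mu_\xi$ with probability at least $0.98$. In case (b), if $x$ is not crowded for $s$, then at most $H/50$ of the integers $X_z$ can be nonzero. By (\ref{key}), they all vanish with probability at least $0.98$. In both situations, (\ref{phi}) yields
\[
\PP\big\{W>0\mbox{ and }|\phi/W-(2\eta(s,x)-1)|\le Ch\ell^4\big\}\ge0.9.
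\]

Suppose that $|2\eta(s,x)-1|>C'h\ell^4$, where $C'$ is a sufficiently large constant. By (\ref{bias}), every private tube that votes on $(s,x|_s)$ has the sign of $2\eta(s,x)-1$. A single such vote outweighs $|\phi|\le Cn^3$. In case (b), if $x$ is crowded, there is such a vote by (iv) and Step 3. In all cases, therefore, the list predicts $I\{\eta(s,x)>1/2\}$ with probability at least $0.9$.

By Hoeffding's inequality, the majority of $4\ell+1$ independent copies fails to do so with probability at most $e^{-0.32(4\ell+1)}\le1/n$. Combining this with (\ref{id}) and (\ref{bad}),
\[
\EE\,\Ex(\Gamma^\circ)\le CM'/n+\EE\big[\,|2\eta^*-1|\,I\{|2\eta^*-1|\le C'h\ell^4\}\big].
\]
Now (T) gives (\ref{approx}). \hfill$\Box$

\head{PROOF OF THEOREM \ref{T2}}\\
Since $r_n(M)\ge1/n$, we may take $n$ large. Condition on $(t_i)$, the first part of the data and the auxiliary variables of Lemma \ref{L3}. If $K^\circ\le n$, apply Lemma \ref{L1} to the third part of the data and then to the second. With (\ref{card}), this bounds the conditional mean of $\Ex(\widehat\Gamma_n)$ by $9\Ex(\Gamma^\circ)+C(K^\circ\ell/n)^\gamma$. The same bound is trivial if $K^\circ>n$. If $B>0$ then $\max(m,q)\ge2\beta$, so the last term of (\ref{cost}) can be dropped. By Jensen's inequality,
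\begin{equation}\label{final}
\EE\,\Ex(\widehat\Gamma_n)\le C\ell^{4\alpha+q+4}\bigg[h^{1+\alpha}+\frac{M'}n+\Big(\frac{\eps^{-m}H^{q-1}+\eps^{-q}H^{m-1}}n\Big)^\gamma\bigg].
\end{equation}

First use case (a), where the numerator in the last term is at most $2\eps^{-m^*}$. Put $\eps_1=n^{-1/((2+\alpha)\beta+m^*)}$ and choose $\eps=2^{-J}\in(\eps_1/2,\eps_1]$. This is allowed because $m^*\ge\max(m,q)$. The bracket in (\ref{final}) is then at most $Cn^{-\kappa(m^*)}$, for every $M$.

It remains to treat $M<\infty$, $m\ge q$ and
\[
\eps_2:=\big(M^{1-1/q}/n\big)^{1/((2+\alpha)\beta+m)}<\eps_1.
\]
Then $q>1$ and $M^{1-1/q}<n\,\eps_1^{(2+\alpha)\beta+m}=\eps_1^{-\beta(q-1)}$, so $M^{1/q}\le\eps_2^{-\beta}$. Thus case (b) applies with $\eps=2^{-J}\in(\eps_2/2,\eps_2]$. Since $\eps H\le1$ and $m\ge q$,
\[
\eps^{-q}H^{m-1}\le\eps^{-m}H^{q-1}=\eps^{-m}M^{1-1/q}.
\]
Moreover, $M/n=M^{1/q}\eps_2^{(2+\alpha)\beta+m}\le\eps_2^{\beta(1+\alpha)}$. So the bracket in (\ref{final}) is at most $C\eps_2^{\beta(1+\alpha)}=C(M^{1-1/q}/n)^{\kappa(m)}$. \hfill$\Box$

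\head{PROOF OF THEOREM \ref{T3}}\\
We shift the two classes by a small amount in opposite directions, independently on many short cells. The shifts hardly change the covering numbers, but each one changes the optimal rule for the pattern that sees its cell.

\head{\it Step 1: The distributions.}
Let $h>0$ be small, $\eps=h^{1/\beta}$, $\omega=(h/2)^\alpha$ and $C_1=2(2\pi)^{1/\beta}$. We shall choose a number $r$, a positive multiple $Q$ of $4$, and an integer $N\ge1$ with
\begin{equation}\label{par}
C_1\eps\le r\le C_1h,\qquad Q\le\frac1{C_1h},\qquad N\le\Big(\frac{Qr}{C_1\eps}\Big)^q.
\end{equation}
Put $S=\lfloor1/(Qr)\rfloor\ge1$, and divide $[1/2,1]$ into $N$ equal cells $\I_1,\dots,\I_N$.

Consider the functions on $[1/4,1/2)$ with $\lceil m\rceil$ equal steps whose heights lie in a self-similar Cantor subset of $[0,1/2]$ of dimension $(m-1)/\lceil m\rceil$, a single point if $m=1$. Their covering numbers at scale $\rho$ are of order $\rho^{1-m}$, both in $L^1$ and in $L^\infty$, with constants depending only on $m$. Choose a set $F$ of them, of size of order $r^{1-m}$, at mutual $L^1$ distances at least $r$.

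For $v=0,\dots,Q-1$ put
\[
\psi(v)=\sin(2\pi v/Q),\qquad p_v=4h\sum_{u=0}^v\psi(u),\qquad p_{-1}=0.
\]
Then $0\le p_v\le2hQ\le1$ and $p_{Q-1}=0$. Let the random variable $V$ have the law
\[
\PP\{V=v\}=\frac{1-(p_{v-1}+p_v)/2}{Q},\qquad\PP\{V=v+\tfrac12\}=\frac{p_v}Q,\qquad 0\le v<Q.
\]

Fix signs $\sigma_{f,l,k}=\pm1$ for $f\in F$, $0\le l<S$ and $1\le k\le N$. There are $R=|F|SN$ of them. With probability $1-\omega$, let $\X\equiv1$ and $Y=1$. Otherwise draw $Y$, $f$ and $l$ uniformly and $V$ as above, all independently. Let $\X$ equal $Y$ on $[0,1/4)$, $f$ on $[1/4,1/2)$, and $r(lQ+V_k)$ on $\I_k$, where
\[
V_k=V+\tfrac12\,\sigma_{f,l,k}\,(1-2Y)\,I\{V\notin\mathbb Z\}\in\{0,\dots,Q-1\}.
\]
The value $V_k=v$ arises from $V=v$. It also arises from $V=v+1/2$ if $\sigma_{f,l,k}(2Y-1)=1$, and from $V=v-1/2$ otherwise. Hence
\[
\PP\{V_k=v\mid f,l,Y\}=Q^{-1}\big\{1+2h\,\sigma_{f,l,k}(2Y-1)\psi(v)\big\}.
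\]
So $V_k$ is uniform given $(f,l)$, and
\begin{equation}\label{low}
\PP\{Y=1\mid f,l,V_k=v\}=\tfrac12+h\,\sigma_{f,l,k}\,\psi(v).
\end{equation}

Let $s_k=[1/4,1/2)\cup\I_k$ and $s_k^+=[0,1/4)\cup s_k$. Draw $k$ uniformly, independently of $(\X,Y)$. Put $\delta=s_k^+$ if $\alpha>0$, $\X\not\equiv1$ and $|\psi(V_k)|<1/2$. In all other cases put $\delta=s_k$. There are at most $2N$ patterns.

\head{\it Step 2: The assumptions hold.}
The choice between $s_k$ and $s_k^+$ depends only on $\X|_{s_k}$, so (M) holds with $b\equiv1$. If $\alpha=0$, then $\delta$ is independent of $(\X,Y)$ and (T) is void. If $\alpha>0$, then $|\eta^*-1/2|\ge h/2$ always, and $\eta^*\in\{0,1\}$ outside an event of probability at most $\omega$. So (T) holds with $C_0\ge2^\alpha$.

The support $\C$ has at most $C(m)r^{-m}$ curves, which gives (C) for $\rho<2r$. For $\rho\ge2r$, set aside the constant curve $1$. Group the others by $Y$, by a cover of $F$ with sets of diameter at most $\rho$, and by the position of $r(lQ+V)$ in a grid of mesh $\rho/2$. Each group has diameter at most $\rho$, and there are at most $C(m)\rho^{-m}$ groups. This proves (C).

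For (H), note that $\eta(s_k^+,x)$ is the value of $x$ on $[0,1/4)$, and curves that differ there are at least $1/4$ apart. On $s_k$, the curve $1$ is at least $1/8$ away from all others. These pairs are covered by $L\ge8$. Curves with different $f$ are at least $r$ apart on $s_k$, while by (\ref{low}) their class probabilities differ by at most $2h\le r^\beta$.

Finally, for fixed $f$, regard (\ref{low}) as a function of $u=lQ+v$. Since $\psi(0)=0$, it has Lipschitz constant $2\pi h/Q$ whatever the signs. Its values at $u$ and $u'$ therefore differ by at most
\[
\min\{2h,\,2\pi h|u-u'|/Q\}\le2\pi h\,(|u-u'|/Q)^\beta\le\big\{r|u-u'|(2N)^{-1/q}\big\}^\beta,
\]
where the last step uses (\ref{par}). The expression in braces is the distance between the two fragments, so (H) holds.

\head{\it Step 3: The lower bound.}
We use Assouad's argument. An observation with $\X\not\equiv1$ is a function of $(k,f,l,V_k,Y)$ that does not depend on $\sigma$. Changing one sign alters only (\ref{low}), and only on an event of probability $\omega/R$. For $|u|\le1/4$, the Kullback--Leibler divergence between the Bernoulli laws with means $1/2\pm u$ is at most $16u^2$. So the divergence between the two laws of $\mathbb D_n$ is at most $16n\omega h^2/R$. Suppose that
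\begin{equation}\label{cond}
32\,n\,\omega h^2\le R.
\end{equation}
Then Pinsker's inequality bounds their total variation distance by $1/2$.

At least half of the values $v$ have $|\psi(v)|\ge1/2$, because $\psi(v)^2+\psi(v+Q/4)^2=1$. For such $v$, the fragment determined by $(k,f,l,v)$ has pattern $s_k$ and probability $\omega/(RQ)$. On it $|2\eta^*-1|\ge h$, and the optimal decision changes with $\sigma_{f,l,k}$. For uniformly random signs, any classifier makes the other decision there with probability at least $1/4$. Its excess error, averaged over the signs and the data, is thus at least $\omega h/8\ge ch^{1+\alpha}$.

It remains to choose the parameters. We have $R\ge cr^{-m}N/Q$. Put
\[
Z=\min\{M^{1/q},\,1/(8C_1h)\},\qquad Q=4\lceil Z\rceil.
\]
For small $h$ we have $Z\ge1$, and so $Q\le8Z\le1/(C_1h)$.

If $m\ge q$, take $r=C_1\eps$ and $N=\max(1,\lfloor Z^q/2\rfloor)$. Then (\ref{par}) holds, $2N\le M$, and
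\[
R\ge c\,\eps^{-m}Z^{q-1}\ge c\,\min\big\{M^{1-1/q}h^{-m/\beta},\ h^{-m^*/\beta}\big\}.
\]
If $m<q$ and $M=\infty$, take $r=C_1h$ and $N=\lfloor(Qh/\eps)^q\rfloor$. Then (\ref{par}) holds and
\[
R\ge ch^{1-m}\eps^{-q}=ch^{-m^*/\beta}.
\]
In both cases, (\ref{cond}) holds for $h=c'\,r_n(M)^{1/(1+\alpha)}$, where $c'>0$ is a small constant independent of $n$ and $M$. The excess error is then at least $c\,r_n(M)$. \hfill$\Box$

\vspace{5mm}\noindent{\bf References}
\begin{description}\itemsep0pt
\item[\rm Andoni, A.,] 2017. High frequency moments via max-stability. Proc. IEEE ICASSP.
\item[\rm Audibert, J.-Y.,] Tsybakov, A.B., 2007. Fast learning rates for plug-in classifiers. Ann. Statist. 35, 608--633.
\item[\rm Ayme, A.,] Boyer, C., Dieuleveut, A., Scornet, E., 2022. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.
\item[\rm Biau, G.,] Bunea, F., Wegkamp, M.H., 2005. Functional classification in Hilbert spaces. IEEE Trans. Inform. Theory 51, 2163--2172.
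\item[\rm Boucheron, S.,] Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9, 323--375.
\item[\rm Bugni, F.,] 2012. Specification test for missing functional data. Econometric Theory 28, 959--1002.
\item[\rm Ch\'erief-Abdellatif, B.-E.,] N\"af, J., 2026. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.
\item[\rm Delaigle, A.,] Hall, P., 2013. Classification using censored functional data. J. Amer. Statist. Assoc. 108, 1269--1283.
\item[\rm Devroye, L.,] Gy\"orfi, L., Lugosi, G., 1996. A Probabilistic Theory of Pattern Recognition. Springer, New York.
\item[\rm Ehrenfeucht, A.,] Haussler, D., 1989. Learning decision trees from random examples. Inform. Comput. 82, 231--246.
\item[\rm Hazan, E.,] Livni, R., Mansour, Y., 2015. Classification with low rank and missing data. arXiv:1501.03273.
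\item[\rm Kpotufe, S.,] Martinet, G., 2021. Marginal singularity and the benefits of labels in covariate-shift. Ann. Statist. 49, 3299--3323.
\item[\rm Kraus, D.,] Stefanucci, M., 2019. Classification of functional fragments by regularized linear classifiers with domain selection. Biometrika 106, 161--180.
\item[\rm Kuo, F.Y.,] Sloan, I.H., Wasilkowski, G.W., Wo\'zniakowski, H., 2010. Liberating the dimension. J. Complexity 26, 422--454.
\item[\rm Lin, Z.,] Yao, F., 2021. Functional regression on the manifold with contamination. Biometrika 108, 167--181.
\item[\rm Linial, N.,] Saks, M., 1993. Low diameter graph decompositions. Combinatorica 13, 441--454.
\item[\rm Ma, T.,] Wang, T., Samworth, R.J., 2025. Deep learning with missing data. arXiv:2504.15388.
\item[\rm Meister, A.,] 2016. Optimal classification and nonparametric regression for functional data. Bernoulli 22, 1729--1744.
\item[\rm Miller, G.L.,] Peng, R., Xu, S.C., 2013. Parallel graph decompositions using random shifts. Proc. ACM SPAA, 196--203.
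\item[\rm Mojirsheibani, M.,] Nguyen, M.-N., Shaw, C., 2018. Statistical classification for partially observed functional data via filtering. arXiv:1810.07240.
\item[\rm Mojirsheibani, M.,] Shaw, C., 2018. Classification with incomplete functional covariates. Statist. Probab. Lett. 139, 40--46.
\item[\rm Sell, T.,] Berrett, T.B., Cannings, T.I., 2024. Nonparametric classification with missing data. Ann. Statist. 52, 1178--1200.
\item[\rm Smolyak, S.A.,] 1963. Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math. Dokl. 4, 240--243.
\end{description}
\end{document}
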